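# Anchor-BiO: Near-Optimal Exchange of Gradients for Noisy Jacobian Products in Low-Memory Bilevel Optimization with a Quadratic Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy bilevel methods spend extra gradients in order to evaluate second-order information less often. With period $N$, SO-Lazy-BiO uses $O(N\varepsilon^{-4})$ gradients and $O(\varepsilon^{-4})$ second-order products, so its guarantee shows no return on the extra gradients. We determine the best possible return for quadratic lower levels and near-linear memory, using the same oracles.

Let $d$ be the dimension, $\kappa$ the lower-level condition number, $\sigma^2$ the variance of a Jacobian-vector product (JVP), and $T=\kappa^2/\varepsilon^2$. Assume that $T$ and $d$ are polynomially related and that the noise is polynomially bounded. We prove that a randomized algorithm with $M$ bits of memory, $d\log d\le M\le cd^2$, and $B\le cd^2T/M$ gradient calls needs
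$$\Omega\Big(T+\sigma^2\min\Big\{T^{3/2},\ \frac{d^2T^2}{MB}\Big\}\Big)$$
JVPs to find an $\varepsilon$-stationary point. For $M=\Theta(d\log d)$ and $B$ above an explicit baseline, a new algorithm matches this bound within a factor $O(\log d)$. With $\kappa$ and the noise fixed, $B=N\varepsilon^{-4}$ for large enough $N$, and $d\gtrsim N\varepsilon^{-2}\log d$, the optimal JVP count is therefore $\tilde\Theta(\min\{\varepsilon^{-3},d/N\})$. The memory restriction is necessary.

## 1 Introduction

**1) Background and Motivation:** We consider the problem
$$\min_{x\in\mathbb R^d}\ \ell(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y),\tag{1}$$
and seek a point with $\|\nabla\ell(x)\|\le\varepsilon$. Methods based on implicit differentiation sample three gradients, $\nabla_xf$, $\nabla_yf$ and $\nabla_yg$. They also sample Hessian-vector products (HVPs) and JVPs of $g$.

SO-Lazy-BiO [1] refreshes the two products once every $N$ steps and stores only a few vectors. Its motivation is that second-order information changes slowly. Yet its bound on the number of products is $O(\varepsilon^{-4})$ for every $N$. (The accuracy parameter in [1] is our $\varepsilon^2$.)

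We study the case most favorable to that motivation, in which second-order information does not change at all:
$$g(x,y)=\tfrac12y^\top Ay-x^\top Jy .\tag{2}$$
Here an HVP is a lower-level gradient. A JVP is not, because gradients multiply by $J^\top$ and the hypergradient needs a product with $J$.

> **(Q):** How many noisy JVPs can a method save by taking more gradients, if it cannot store the Jacobian?

**2) Technical Challenges:** Since $d$ gradients reveal $J$, a lower bound for larger budgets has to use the memory limit. It must also force the algorithm to compute many different products $Jz$ to *high* accuracy, since otherwise noise costs little. Making $z$ larger by a factor $k$ raises the required relative accuracy by the same factor. Done directly, this uses $k^2$ times as much of the optimality gap, which cancels the gain. Our construction uses only $k$ times as much. Finally, $f$ must check the products without disclosing $J$.

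Our contributions are as follows. All hold for (2), with $T=\kappa^2/\varepsilon^2$ polynomially related to $d$ and polynomially bounded noise.

- We prove a trade-off between JVPs, gradients and memory for all randomized algorithms (Theorem 5.5). It holds even when all gradients and HVPs are exact.

- We give an algorithm with $O(d\log d)$ bits that matches it within $O(\log d)$, once $B$ exceeds a constant multiple of the baseline $B_0$ in (4) (Theorem 5.6). For such memory and budgets, the answer to (Q) is:

| Gradient budget $B$ | Optimal number of JVPs, within $O(\log d)$ |
|---|---|
| $B\lesssim d\sqrt T$ | $T+\sigma^2T^{3/2}$ |
| $d\sqrt T\lesssim B\lesssim dT/\log d$ | $T+\sigma^2dT^2/B$ |
| $B\gtrsim dT$ | $0$ |

- We show that $O(d^2\log d)$ bits remove the need for JVPs at a cost of $d$ extra gradients. When $B$ and $T$ are small compared with $d$, our lower bound holds for any memory. This shows that the JVP-noise term in Theorem 5.5 of [1] cannot hold as stated (Section 5.3).

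## 2 Related Work

① **Lazy second-order information.** Doikov et al. [2] reuse a stored Hessian in single-level optimization, and Wu et al. [3] prove matching gradient–Hessian trade-offs. Yang et al. [4] use lazy Hessians in bilevel optimization. These works concern exact matrices, whereas [1] reuses noisy vector products. Our algorithm combines two known devices, forward-mode hypergradients [5] and recursive variance reduction [6, 7]. The main new result is that this combination is nearly optimal.

② **Lower bounds for stationary points.** Chen, Ji and Zhang [8] prove $\Omega(\kappa^{5/2}\varepsilon^{-2})$ for deterministic bilevel methods and $\Omega(\kappa^4\varepsilon^{-4})$ for stochastic HVP methods. Gu et al. [9] prove $\Omega(\kappa^8\varepsilon^{-6})$ for stochastic first-order methods. These bounds count all calls together, so they do not determine how many must be JVPs.

We borrow hidden random directions from Carmon et al. [10] and smooth progress indicators from Arjevani et al. [11]. Zhang et al. [12] also force an optimizer through a sequence of linear-algebra tasks. Single-level bounds of order $\varepsilon^{-2}$, up to logarithms, are known in fixed dimension [13], and we claim no novelty for that aspect of our construction.

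③ **Memory and transpose-free computation.** The memory model comes from convex optimization [14, 15, 16]. Cutting a run into stretches and guessing the state at each cut is the method of Borodin and Cook [17]. Dereziński et al. [18] show that one linear system can require $\Omega(d)$ products when the transpose is unavailable. Without a memory limit, such bounds cannot exceed $d$. For JVP-free methods with $O(d\log d)$ bits, ours gives $\Omega(dT/\log d)$ gradient calls, and it also prices noisy access to the transpose.

## 3 Preliminaries

**1) The Hypergradient:** Under (2), $y^*(x)=A^{-1}J^\top x$ and
$$\nabla\ell(x)=\nabla_xf(x,y^*(x))+Jz(x),\qquad z(x)=A^{-1}\nabla_yf(x,y^*(x)).\tag{3}$$
A *gradient call* at $(x,y)$ estimates $\nabla f$ and $\nabla_yg=Ay-J^\top x$. A *JVP call* at $z$ estimates $Jz$. As in [1], gradient calls do not return $\nabla_xg$, which here is itself a JVP. HVPs count as gradient calls, because $Az=\nabla_yg(0,z)$. Matrix norms are spectral unless marked otherwise.

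**2) Memory-Limited Algorithms:** An *$(M,B,Q)$-algorithm* keeps a state in $\{0,1\}^M$ between calls. Its next query, or its output, is a measurable function of the state, the call index and a read-only random string. Its next state may also depend on the answer. Computation is unrestricted. On every sequence of answers it makes at most $B\ge1$ gradient calls and at most $Q$ JVP calls.

## 4 The Anchor-BiO Algorithm

Anchor-BiO maintains an estimate $v_t$ of $Jz_t$. Every $k$ steps it recomputes this estimate from scratch, and we call the result an *anchor*. Between anchors it spends JVPs only on the small increments $z_t-z_{t-1}$.

**Algorithm 1** (Anchor-BiO). Input: a period $k$. Set $\theta=\varepsilon/60$, $L=2\kappa^2$, $I=\lceil L/\theta^2\rceil$ and $x_0=0$. For $t=0,\dots,I-1$:

1. Using gradient calls, compute estimates $g_t$ of $\nabla_xf(x_t,y^*(x_t))$ and $z_t$ of $z(x_t)$.
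2. If $k$ divides $t$, compute an anchor $v_t\approx Jz_t$.
   - **Option I:** use $d$ gradient calls and the identity $(Jz_t)_i=\langle J^\top e_i,z_t\rangle$.
   - **Option II:** average $1+\lceil4\sigma^2\kappa^2/\theta^2\rceil$ JVPs at $z_t$.
3. Otherwise, obtain $v_t$ by adding to $v_{t-1}$ the average of $1+\lceil\sigma^2k\rceil$ JVPs at $z_t-z_{t-1}$.
4. Set $h_t=g_t+v_t$ and $x_{t+1}=x_t-(\theta/L)h_t/\|h_t\|$, using any unit vector if $h_t=0$.

Output $x_t$ for a uniformly random $t<I$.

Step 1 and Option I suppress lower-level gradient noise by querying at rescaled points. This relies on (2) and on the uniform variance bound below.

## 5 Theoretical Performance Analysis

### 5.1 Assumptions

**Assumption 5.1** (Objectives). The gradient $\nabla f$ is $1$-Lipschitz, $\|\nabla_yf\|\le1$, and $\ell(0)-\inf\ell\le1$. The function $g$ has the form (2), with $\kappa^{-1}I\preceq A\preceq I$ and $\|J\|\le1$.

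**Assumption 5.2** (Oracles). Each call uses fresh randomness. The estimates of $\nabla f$ and $\nabla_yg$ are unbiased, with variances at most $\sigma_f^2$ and $1$. A JVP call returns $\hat Jz$, where $\mathbb E\hat J=J$ and $\mathbb E\|\hat J-J\|^2\le\sigma^2$.

**Assumption 5.3** (Polynomial regime). For a fixed $\alpha\ge1$, we have $\varepsilon\le1$, $d^{1/\alpha}\le T\le d^\alpha$ and $\sigma,\sigma_f\le d^\alpha$. The dimension $d$ is large enough in terms of $\alpha$.

The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\alpha$.

**Definition 5.4.** An algorithm *succeeds* if its output satisfies $\|\nabla\ell(x)\|\le\varepsilon$ with probability at least $1/2$ on every instance satisfying these assumptions.

### 5.2 Main Results

**Theorem 5.5** (Lower bound). *Under Assumptions 5.1–5.3, let $d\log d\le M\le cd^2$ and $B\le cd^2T/M$. Every successful $(M,B,Q)$-algorithm satisfies*
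$$Q\ \ge\ cT\Big(1+\sigma^2\min\Big\{\sqrt T,\ \frac{d^2T}{MB}\Big\}\Big).$$
*This holds even if success is required only when gradient calls are exact.*

The proof is in Appendix B. For a parameter $k\lesssim\sqrt T$, it forces the algorithm to compute $\Omega(T/k)$ products to relative accuracy $O(1/k)$. On average, each costs either $\Omega(1+\sigma^2k^2)$ JVPs or $\Omega(d^2/M)$ gradients.

For the upper bound, define the baseline cost of Step 1 by
$$B_0=T(\kappa\log d+\sigma_f^2T).\tag{4}$$

**Theorem 5.6** (Upper bound). *Under Assumptions 5.1–5.3, let $B\ge CB_0$. For a suitable period and option, Anchor-BiO succeeds with $Cd\log d$ bits, at most $B$ gradient calls, and*
$$Q\ \le\ CT\big(1+\sigma^2\min\{\sqrt T,\ dT/B\}\big)$$
*JVPs. If also $B\ge CdT$, it uses no JVPs.*

The proof is in Appendix C. Comparing the two theorems gives the following.

**Corollary 5.7** (Optimal JVP complexity). *Under Assumptions 5.1–5.3, let $M=\lceil Cd\log d\rceil$ and $CB_0\le B\le cdT/\log d$. Within a factor $O(\log d)$, the least $Q$ that permits success is*
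$$T+\sigma^2\min\{T^{3/2},\ dT^2/B\}.$$

To compare with [1], fix $\kappa$ and $\sigma,\sigma_f>0$, and let $B=N\varepsilon^{-4}$ with $N$ above a constant. The optimal count is $\tilde\Theta(\min\{\varepsilon^{-3},d/N\})$ when $d\gtrsim N\varepsilon^{-2}\log d$, and zero when $d\lesssim N\varepsilon^{-2}$. Up to logarithms, extra gradients save nothing until $N\approx d\varepsilon^3$. They then reduce the count in proportion to $1/N$, until JVPs become unnecessary at $N\approx d\varepsilon^2$.

### 5.3 Performance without the Memory Limit

**Theorem 5.8.** *Under Assumptions 5.1–5.3:*

*(a) Some algorithm succeeds with $O(d^2\log d)$ bits, $O(B_0+d)$ gradient calls and no JVPs.*

*(b) If $T\le cd$ and $B\le cd$, success requires $Q\ge cT(1+\sigma^2\sqrt T)$, even with unlimited memory and exact gradient calls.*

Part (a) shows that Theorem 5.5 needs its memory restriction.

Part (b) bears on Theorem 5.5 of [1]. When only JVPs are noisy, that theorem bounds the mean squared hypergradient after $I$ iterations by $O(\sqrt{N/I}+\sigma^2/\sqrt{NI})$. Take $\kappa=1$, $\sigma=1/\varepsilon$, $N=\lceil\varepsilon^{-2}\rceil$ and $d=\lceil\varepsilon^{-7}\rceil$. The bound would give success with $O(\varepsilon^{-6})$ gradients and $O(\varepsilon^{-4})$ JVPs. Part (b), with $\alpha=4$, requires $\Omega(\varepsilon^{-5})$ JVPs.

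That bound therefore cannot hold with a constant independent of $N$, $\sigma$ and $d$. Equation (10) of [1] treats the noise of the stale JVP as conditionally centered at every inner step, although one draw is used $N$ times. This does not contradict the $O(\varepsilon^{-4})$ count of [1] at fixed noise.

## 6 Conclusion

For quadratic lower levels and near-linear memory, we determined the optimal number of noisy JVPs as a function of the gradient budget. The result is tight within a logarithm in the polynomial regime and above the baseline budget. The lower bound applies to every larger problem class, but the upper bound uses (2). For intermediate memory, our bounds on the exchange rate differ by a factor $M/d$, and closing this gap remains open.

## A Supporting Lemmas

Let $r=\lceil3\alpha\rceil$. Choose a prime $p\in[\sqrt d/4,\sqrt d/2]$ and put $n=p^2$.

**Lemma A.1** (Standard estimates).

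*(a) An $n\times n$ standard Gaussian matrix $E$ satisfies $\Pr(\|E\|>2\sqrt n+s)\le e^{-s^2/2}$ for $s\ge0$.*

*(b) A uniform point on the sphere of radius $R$ in $\mathbb R^p$ lies within $R/2$ of a given point with probability at most $e^{-3p/8}$.*

*(c) A Gaussian vector in $\mathbb R^D$ with covariance at least $\varsigma^2I$ lies in a given ball of radius $R$ with probability at most $(eR^2/(\varsigma^2D))^{D/2}$.*

*(d) A ball of radius $2\eta$ contains at most $11^n$ points of the lattice $(\eta/\sqrt n)\mathbb Z^n$.*

*Proof.* Part (a) is from [19]. Part (b) follows from the bound $e^{-ps^2/2}$ on the measure of the unit-sphere cap $\{\xi_1\ge s\}$ [20], with $s=\sqrt3/2$.

The unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. Multiplying by the maximal density gives (c). For (d), the lattice cubes around these points lie in a ball of radius $2.5\eta$, and $2.5\sqrt{2\pi e}<11$. ∎

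**Lemma A.2** (Incoherent vectors). *There are $p^r$ unit vectors $c_t\in\mathbb R^n$, at mutual distance at least $1$, with the following property. If $\Gamma$ has $K\le n/(4r^2)$ distinct such vectors as columns and $K$ is even, then $\Gamma W$ has $K/2$ orthonormal columns for some $W$ with $\|W\|\le2$.*

*Proof.* Following [21], take the normalized indicators of the graphs of polynomials of degree less than $r$ over $\mathbb F_p$. Their inner products lie in $[0,r/p]$. This gives the distance bound, and also
$$\|\Gamma^\top\Gamma-I\|_F^2\le K^2r^2/n\le K/4.$$
Hence at most $4K/9$ singular values of $\Gamma$ are below $1/2$. Let $\Gamma W$ consist of the top $K/2$ left singular vectors. ∎

## B Theoretical Analysis of the Lower Bound

### B.1 Construction of the hard instance

**Parameters.** Let $\eta>0$ be a small absolute constant and $c_1>0$ a small constant depending on $\alpha$. Fix $k=b^r\le c_1\sqrt T$ with $b$ a positive integer, and put $b'=\lfloor(c_1T/k)^{1/r}\rfloor$. Then $b,b'\le d^{1/3}\le p$. We use $(b')^r$ of the vectors $c_t$.

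Fix three smooth functions with bounded first and second derivatives:

- $\beta_0$ is nonincreasing, equals $1$ on $(-\infty,1/8]$, and vanishes on $[1/4,\infty)$.
- $h_0$ is nonincreasing, equals $1$ on $(-\infty,1/16]$, vanishes on $[1/2,\infty)$, and has $h_0'\le-1$ on $[1/8,1/4]$.
- $\phi$ is the identity on $[-2,2]$, with $0\le\phi'\le1$ and $|\phi|\le3$.

Put $\beta(\cdot)=\beta_0(\|\cdot\|)$ and $h(\cdot)=h_0(\|\cdot\|)$. Their derivative bounds do not depend on the dimension.

**Keys.** Let $G\in\mathbb R^{n\times n}$ have independent $N(0,1/(9n))$ entries, and put $a_t=Gc_t$. By Lemma A.1(a), $\|G\|\le1$ except with probability $e^{-n/2}$.

The *key* $\hat a_t$ is $ka_t$ rounded to $(\eta/\sqrt n)\mathbb Z^n$, so $\|\hat a_t-ka_t\|\le\eta/2$. Let $\rho_t$ be $\|a_t\|^2$ rounded up to a multiple of $\eta/k$ and capped at $1$. For $u,v,y_0\in\mathbb R^n$, define
$$\beta_t(u)=\beta(u/k-c_t),\qquad \Psi(u,y_0)=k^2\sum_t\Big[\tfrac12\rho_t\beta_t(u)^2-\beta_t(u)\,\phi\big(\langle c_t,y_0\rangle/k\big)\Big],$$
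$$D_t(u)=-k\,\phi(\langle c_t,u\rangle/k),\qquad s_t(v)=\beta\big((v-\hat a_t)/(8\eta)\big).$$
The $\beta_t$ have disjoint supports, so $\|\nabla\Psi\|\le Ck$ and $\|\nabla^2\Psi\|\le C$.

The term $D_t$ moves $u$ to $kc_t$ while lowering the objective by only $O(k)$. The term $\Psi$ carries $v$ to $ka_t$ along a nearly flat valley. The test $s_t$ detects its arrival.

Choose a constant $R_0\in(0,\eta]$ with $3R_0^2\sup\|\nabla s_t\|\le\eta/4$, and put $\tau=R_0/8$.

**The tree.** Take a tree of height $2r$ whose nodes at height $j$ have $b_j$ children. Here $b_j=b$ for $j\le r$ and $b_j=b'$ for $j>r$. Label the nodes at height $r$ by distinct indices $t$, and let their descendants inherit the label. Put $R_j=R_0\sqrt{b_1\cdots b_j}$.

For each $j$ and each $i\le b_j$, introduce a *slot* $w_{j,i}\in\mathbb R^p$, shared by all nodes at height $j$. The vector $w$ of all slots has dimension at most $2rd^{1/3}p\le n$. If $\nu$ is the $i$-th child of a node at height $j$, its slot is $w_{j,i}$. It receives an independent *password* $\pi_\nu$, uniform on the sphere of radius $R_{j-1}$.

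We define functions $P_\nu$ and $s_\nu$ of $(u,v,w)$. A leaf with label $t$ has $P_\nu=0$ and $s_\nu=s_t$. For a node $\nu$ at height $j\ge1$ with children $\nu_i$, abbreviate $R=R_{j-1}$, $w_i=w_{j,i}$ and $\pi_i=\pi_{\nu_i}$. Set
$$\gamma_i=1-\beta\Big(\frac{w_i-\pi_i}R\Big),\qquad S_i=\sum_{i'\le i}\gamma_{i'},\qquad \omega_i=\beta_0(S_{i-1})\,\beta_0(1-\gamma_i),$$
$$s_\nu=\beta_0(S_{b_j}/b_j),\qquad U_\nu=\sum_i\omega_i\Big[P_{\nu_i}-R^2s_{\nu_i}\,\phi\big(\langle\pi_i,w_i\rangle/R^2\big)\Big],$$
$$P_\nu=U_\nu-\Lambda_jR^2\sum_ih\Big(\frac{w_i-\pi_i}R\Big)+\mathbf 1_{\{j=r\}}D_t .$$
We call the terms containing $h$ the *wells*.

**Lemma B.1.** *There are constants $L_j,\Lambda_j$, independent of $G$ and the passwords, such that at height $j$ and for $m=0,1,2$,*
$$\|\nabla^mP_\nu\|\le L_jR_j^{2-m},\qquad\|\nabla^ms_\nu\|\le L_jR_j^{-m}.$$
*For $j\ge1$, moreover,*
$$\Lambda_jR\ \ge\ \|\nabla U_\nu\|+3R_j^2\|\nabla_{w_i}s_\nu\|+2R.\tag{5}$$

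*Proof.* The claim is clear at the leaves, and we proceed by induction.

A nonnegative function with Hessian norm at most $C/R^2$ has squared gradient norm at most $2C/R^2$ times its value. The $\gamma_i$ depend on different slots, so $\|\nabla S_i\|^2\le CS_i/R^2$ and $\|\nabla^2S_i\|\le C/R^2$. Since $\beta_0$ vanishes beyond $1/4$, the chain rule gives
$$\|\nabla^m\omega_i\|\le CR^{-m},\qquad\|\nabla^ms_\nu\|\le CR_j^{-m},\qquad R_j^2\|\nabla_{w_i}s_\nu\|\le CR.$$

On the support of $\omega_i$ we have $S_{i-1}\le1/4$ and $\gamma_i\ge3/4$, so these supports are disjoint. The product rule then gives $\|\nabla^mU_\nu\|\le CL_{j-1}R^{2-m}$. Thus (5) holds for a large enough constant $\Lambda_j$.

The wells use different slots, so the $m$-th derivative of their sum has norm at most $C\Lambda_j(R\sqrt{b_j})^{2-m}$. Finally, $\|\nabla^mD_t\|\le Ck^{1-m}\le CR_r^{2-m}$, because $R_r^2=R_0^2k$. ∎

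**The objectives.** Write $P$ for the function at the root. Choose $\varrho=C(k+R_{2r})$ so that $\varrho\ge k$ and $\varrho-1\ge2\sup\|\nabla\Psi\|+\sup\|\nabla P\|$. Let $\mathcal H_a\ge0$ be the Huber function that vanishes at $0$ and whose gradient at $\xi$ is the projection of $\xi/a$ onto the ball of radius $\varrho$. Define
$$F(y_0,u,v,w)=\mathcal H_k(u)+\mathcal H_1(v,w)+\Psi(u,y_0)+P(u,v,w),$$
$$\bar F(u,v,w)=F(G^\top v,u,v,w).$$
The gradient of $F$ is $L_F$-Lipschitz for a constant $L_F$, and its norm is at most $3\varrho$.

Write $x=(x_u,x_v,x_w)$ and $y=(y_0,y_1)$, where $y_1$ has the shape of $x$. Pad both to dimension $d$ with coordinates that enter only $\|y\|^2$. With $\delta=2L_F/(\tau\sqrt T)$, set
$$f(x,y)=\frac{\delta^2}{L_F}F(y/\delta),\qquad g(x,y)=\frac{\|y\|^2}{2\kappa}-\frac12x_v^\top Gy_0-\frac12x^\top y_1 .$$
Gradient calls are exact. A JVP call replaces $G$ by $G+\sigma E/(3\sqrt n)$, with a fresh standard Gaussian matrix $E$.

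**Lemma B.2.** *If $\|G\|\le1$ and $c_1$ is small enough, this instance satisfies Assumptions 5.1 and 5.2. Also, $\|\nabla\ell(x)\|\le\varepsilon$ implies $\|\nabla\bar F(\kappa x/(2\delta))\|\le\tau$.*

*Proof.* We have $A=I/\kappa$ and $\|J\|\le1$. The variance bound follows from Lemma A.1(a).

Since $y_1^*=\kappa x/2$ and $y_0^*=\kappa G^\top x_v/2$, we have $\ell(x)=(\delta^2/L_F)\bar F(\kappa x/(2\delta))$. Hence $\nabla\ell=(\varepsilon/\tau)\nabla\bar F$.

For $0\le\lambda\le\varrho$ we have $\mathcal H_1(v,w)\ge\lambda\|v\|-\lambda^2/2$. If $\beta_t(u)>0$, take $\lambda=k\beta_t(u)\|a_t\|$ and use $|\phi(s)|\le|s|$ to obtain
$$\mathcal H_1(v,w)+\Psi(u,G^\top v)\ \ge\ \tfrac12k^2\beta_t(u)^2(\rho_t-\|a_t\|^2)\ \ge\ 0 .$$
The left side is also nonnegative if every $\beta_t(u)$ vanishes. Thus $\bar F\ge P$, with equality at $0$.

The gap of $\ell$ is therefore $O(R_{2r}^2/T)=O(c_1)$. Also $\|\nabla f\|=O((k+R_{2r})/\sqrt T)=O(\sqrt{c_1})$. Both are at most $1$ for small $c_1$. ∎

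### B.2 Stationary points pass the root test

**Lemma B.3.** *If $\|G\|\le1$ and $\|\nabla\bar F\|\le\tau$ at a point, then $s_{\rm root}=1$ there.*

*Proof.* By the choice of $\varrho$, both Huber gradients have norm less than $\varrho$. They therefore equal $u/k$ and $(v,w)$.

Suppose $s_{\rm root}<1$. We descend the tree with the following invariant. At the current node $\nu$, of height $j$, we have $s_\nu<1$ at the point, and near the point
$$P=P_\nu-\lambda R_j^2s_\nu+\mathbf 1_{\{j<r\}}D_t+V.$$
Here $\lambda$ and $V$ depend only on slots above height $j$, and $|\lambda|\le3$. The invariant holds at the root with $\lambda=V=0$.

*Descent step.* Let $j\ge1$. Suppose that $\|w_i-\pi_i\|\in[R/8,R/4]$ for some $i$. Its well has gradient norm at least $\Lambda_jR$, while $\|w_i\|\le5R/4$. By (5), $\|\nabla_{w_i}\bar F\|\ge3R/4>\tau$, which is impossible.

So every $\gamma_i$ is locally constant with value $0$ or $1$, and $s_\nu$ is locally constant. Since $s_\nu<1$, there is a first $i$ with $\gamma_i=1$. Locally $\omega_i=1$ and the other weights vanish. This gives the required form of $P$ for $\nu_i$, with $\lambda=\phi(\langle\pi_i,w_i\rangle/R^2)$.

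It remains to show that $s_{\nu_i}<1$. If $s_{\nu_i}=1$, then
$$\nabla_{w_i}\bar F=w_i-\phi'(\langle\pi_i,w_i\rangle/R^2)\,\pi_i+\mu(w_i-\pi_i)$$
for some $\mu\ge0$ contributed by the well. If $\|w_i\|\le2R$, then $\phi'=1$ and the norm is at least $\|w_i-\pi_i\|>R/4$. Otherwise $\mu=0$ and the norm is at least $R$. Both values exceed $\tau$, so $s_{\nu_i}<1$.

*At the leaf.* We reach a leaf with label $t$ and $s_t(v)<1$. Its test contributes at most $\eta/4$ to $\nabla_v\bar F$.

Suppose $u$ lies in the support of some $\beta_{t'}$. The $v$-gradient shows that
$$\xi=v-k\beta_{t'}(u)\,\phi'(\langle a_{t'},v\rangle/k)\,a_{t'}$$
has norm at most $\eta/2$. Hence $\|v\|\le2k$, so $\phi$ is in its linear range. It follows that
$$\nabla_u\Psi=(\nabla\beta)(u/k-c_{t'})\,\big[k\beta_{t'}(u)(\rho_{t'}-\|a_{t'}\|^2)-\langle a_{t'},\xi\rangle\big].$$
This has norm at most $\frac32\eta\sup\|\nabla\beta\|$. If $u$ lies in no support, then $\nabla_u\Psi=0$.

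In both cases, for small $\eta$, the $u$-gradient gives
$$\|u/k-\phi'(\langle c_t,u\rangle/k)\,c_t\|\le1/8.$$
Then $\|u\|\le2k$, so this $\phi'$ equals $1$ and $\beta_t(u)=1$. Thus $t'=t$ and $\|v-ka_t\|\le\eta/2$. It follows that $\|v-\hat a_t\|\le\eta$ and $s_t(v)=1$, a contradiction. ∎

### B.3 A successful run finds many keys

Identify a gradient query with the point $y/\delta$, and the output with $\kappa x/(2\delta)$. We use the following terms.

- A point *finds* key $t$ if $\|v-\hat a_t\|\le2\eta$.
- It *touches* $\pi_\nu$ if the slot of $\nu$ is within $\|\pi_\nu\|/2$ of $\pi_\nu$.
- It *opens* a leaf if it finds that leaf's key.
- It *opens* an internal node if it touches the passwords of at least half of the node's children.

If a point does not open $\nu$, then $s_\nu$ vanishes near that point. We may assume $B+Q\le d^{5\alpha}$, since otherwise the bounds to be proved are immediate.

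**Lemma B.4.** *Outside an event of probability $o(1)$, a run with an $\varepsilon$-stationary output has gradient queries that find at least*
$$K_*=(b'/2)^r=\Theta(T/k)$$
*distinct keys.*

*Proof.* Fix a non-root node $\nu$. In its parent's formulas, replace its $\gamma$ by $1$, and delete its well and the term containing $s_\nu$. The modified objective does not depend on $\pi_\nu$. It agrees with the true objective near every point that neither touches $\pi_\nu$ nor opens $\nu$.

Suppose that no query preceding the first touch of $\pi_\nu$ opens $\nu$. Then the touching point also occurs in the run on the modified objective, with the same randomness. That run is independent of $\pi_\nu$. By Lemma A.1(b), this event has probability at most $(B+1)e^{-3p/8}$.

Take a union bound over the $O(T)$ nodes, and also exclude $\|G\|>1$. Outside an event of probability $o(1)$, every touched password belongs to a node opened by an earlier gradient query.

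By Lemmas B.2 and B.3, the output opens the root. At least half the children of each opened internal node are opened. So at least $K_*$ nodes at height $r$ are opened, and each has a leaf below it that a gradient query opens. ∎

### B.4 A short stretch finds few keys

Call $K$ *admissible* if $4$ divides $K$ and $\alpha\log d\le K\le n/(4r^2)$. Put
$$q(K)=\tfrac K4\max\{1,\lfloor\sigma^2k^2\rfloor\}\ \ge\ \tfrac K{12}(1+\sigma^2k^2).$$

**Lemma B.5.** *Fix an admissible $K$ and $K$ distinct labels. Consider a deterministic adaptive procedure with unlimited memory. Suppose it uses at most $n/2$ exact products with $G^\top$ and at most $q(K)$ noisy products with $G$. Then it outputs all $K$ vectors $kGc_t$ to accuracy $3\eta$ with probability at most $e^{-8nK}$.*

*Proof.* Let $Y$ be the output matrix and take $Z=\Gamma W$ from Lemma A.2. Success implies
$$\|YW/k-GZ\|_F\le6\eta\sqrt K/k.\tag{6}$$
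Condition on the transcript. Let $X$ have $\lceil n/2\rceil$ orthonormal columns that are orthogonal to all exact queries. We will find $Z'$, with $K/4$ orthonormal columns in the range of $Z$, such that $X^\top GZ'$ is conditionally Gaussian with covariance at least $I/(18nk^2)$.

If $\sigma^2k^2<2$, there are at most $K/4$ noisy queries. Reveal their exact values as well, and choose $Z'$ orthogonal to them. Then $X^\top GZ'$ has independent $N(0,1/(9n))$ entries.

Otherwise, normalize the noisy queries $z_i$ to unit length and put $\Sigma=I+\sigma^{-2}\sum_iz_iz_i^\top$. The rows of $X^\top G$ are conditionally independent Gaussians with covariance $\Sigma^{-1}/(9n)$. This follows by induction on the calls. An exact query fixes one linear combination of rows, and a noisy query adds $9n\sigma^{-2}z_iz_i^\top$ to the precision of every remaining row.

The matrix $Z^\top(\Sigma-I)Z$ has trace at most $Kk^2/4$. Its $K/4$ lowest eigenvectors therefore give $Z'$ with $Z'^\top\Sigma Z'\preceq(1+k^2)I$. Hence
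$$Z'^\top\Sigma^{-1}Z'\succeq(Z'^\top\Sigma Z')^{-1}\succeq I/(2k^2).$$

In both cases $X^\top GZ'$ has at least $nK/8$ entries. By (6) and Lemma A.1(c), the conditional success probability is at most $(120\eta)^{nK/8}$. Take $120\eta\le e^{-64}$. ∎

A *$K$-stretch* is a sequence of consecutive calls with at most $n/2$ gradient calls and at most $q(K)$ JVP calls.

**Lemma B.6.** *Let $K$ be admissible. With probability at least $1-e^{-nK}$, no $K$-stretch beginning at the first call finds $K$ distinct keys. If $M\le nK$, the same holds simultaneously for all $K$-stretches.*

*Proof.* Fix the passwords and the algorithm's random string. The answer to a gradient query depends on $G$ only through one product with $G^\top$, the keys that the query finds, and at most one number $\rho_t$. The index of that number is determined by the query.

Suppose a stretch finds $K$ distinct keys, and consider the first $K$ of them. Describe the stretch by the following hint.

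| Part of the hint | Number of possibilities |
|---|---|
| Index of its first call | $B+Q\le e^{nK}$ |
| Starting state, omitted for an initial stretch | $2^M\le e^{nK}$ |
| The $K$ labels, and the calls that first find them | $(T(B+Q))^K\le e^{nK}$ |
| Each key's rank among the lattice points within $2\eta$ of its query | $11^{nK}\le e^{3nK}$ |
| One value $\rho_t$ for each gradient call | $(k/\eta+2)^{n/2}\le e^{nK}$ |

There are at most $e^{7nK}$ hints. Each fixed hint defines a procedure as in Lemma B.5. The procedure runs the algorithm from the given state, decodes each key at its announced call, and answers as though $s_t=0$ for all keys not yet announced. It outputs the $v$-components of the announced queries. If the hint is inconsistent or a budget would be exceeded, it stops with an arbitrary output.

For the correct hint, this reproduces the stretch up to the query that finds the $K$-th key. Every output is then within $2.5\eta$ of its target $kGc_t$. Lemma B.5 and a union bound over the hints finish the proof. ∎

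### B.5 Proofs of Theorems 5.5 and 5.8(b)

We first show that, when $d\log d\le M\le cd^2$, every successful algorithm satisfies
$$\frac Q{1+\sigma^2k^2}+\frac{MB}{d^2}\ \ge\ \frac{c_2T}k\tag{7}$$
for a constant $c_2>0$. The exceptional events above have total probability $o(1)$, so some run has an $\varepsilon$-stationary output and avoids them.

Let $K=4\lceil\alpha M/n\rceil=\Theta(M/d)$. For small $c$, both $K$ and $2K$ are admissible.

*Case $K\le K_*/2$.* Cut the run after every $q(K)$-th JVP call and after every $\lfloor n/2\rfloor$-th gradient call. Lemmas B.4 and B.6 give
$$K_*\le K\Big(1+\frac Q{q(K)}+\frac{3B}n\Big).$$
Subtracting $K\le K_*/2$ yields (7).

*Case $K>K_*/2$.* Let $K'=4\lfloor K_*/4\rfloor$. It is admissible, because $K'\le2K$ and $K_*=\Omega(\sqrt T)\gg\log d$. The whole run finds at least $K'$ keys. By the first part of Lemma B.6,
$$Q>q(K')\quad\text{or}\quad B>n/2.\tag{8}$$
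The first alternative gives (7) directly. The second gives $MB/d^2=\Omega(M/d)=\Omega(K_*)$, and hence (7) again.

Now put
$$k_{\max}=\min\Big\{c_1\sqrt T,\ \frac{c_2d^2T}{2MB}\Big\}.$$
Under the hypotheses of Theorem 5.5, $k_{\max}\ge1$. For every perfect $r$-th power $k\le k_{\max}$, inequality (7) gives
$$Q\ \ge\ \tfrac12c_2T\,(1/k+\sigma^2k).$$
Apply this with $k=1$ and with the largest such power, which is at least $2^{-r}k_{\max}$. Averaging the two bounds proves Theorem 5.5.

For Theorem 5.8(b), the condition $T\le cd$ makes $K'$ admissible, and (8) does not use the memory bound. Since $B\le cd\le n/2$, we obtain $Q=\Omega(T(1/k+\sigma^2k))$. Apply this with $k=1$ and with the largest perfect $r$-th power not exceeding $c_1\sqrt T$. ∎

## C Theoretical Analysis of Anchor-BiO

The map $x\mapsto(x,y^*(x))$ is linear with norm at most $\sqrt{1+\kappa^2}$. So $\nabla\ell$ and $z(\cdot)$ are both $L$-Lipschitz, and $\|z(x)\|\le\kappa$. In this appendix, *error* means root-mean-square error.

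### C.1 Error of the hypergradient estimate

**Lemma C.1.** *Step 1 produces $g_t$ and $z_t$, each with error at most $\theta$, using $O(\kappa\log d+\sigma_f^2T)$ gradient calls and $O(1)$ stored vectors. Each anchor option estimates $Jz_t$ with error at most $\theta$.*

*Proof.* A lower-level gradient at $(\lambda x,\lambda y)$, divided by $\lambda$, estimates $Ay-J^\top x$ with error at most $1/\lambda$. Taking $\lambda=d^C$ supplies products with $A$ and $J^\top$ to any inverse-polynomial error.

The iteration $\xi\leftarrow\xi-(A\xi-\zeta)$ contracts by $1-1/\kappa$ and amplifies per-step errors by at most $\kappa$. It therefore solves $A\xi=\zeta$ to inverse-polynomial error in $O(\kappa\log d)$ calls, whenever $\zeta$ has polynomially bounded second moment.

First compute $y^*(x_t)$ with error $\theta/(4\kappa)$. Average $1+\lceil16\kappa^2\sigma_f^2/\theta^2\rceil$ upper-level gradients at the computed point. This estimates $\nabla f(x_t,y^*(x_t))$ with error $\theta/(2\kappa)$, and its $x$-part is $g_t$. Solving the linear system for its $y$-part, with error $\theta/2$, gives $z_t$ with error $\theta$.

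In particular $\mathbb E\|z_t\|^2\le4\kappa^2$, which justifies the batch size in Option II. In Option I, it suffices to take $\lambda$ large enough. ∎

**Lemma C.2.** *For every $t$, $\mathbb E\|h_t-\nabla\ell(x_t)\|\le6\theta$.*

*Proof.* Each step has length $\theta/L$, so $\|z(x_t)-z(x_{t-1})\|\le\theta$. By Lemma C.1, $\mathbb E\|z_t-z_{t-1}\|^2\le9\theta^2$.

The noise added in Step 3 is conditionally centered. Its second moment is at most $9\theta^2\sigma^2/(1+\lceil\sigma^2k\rceil)\le9\theta^2/k$. Fewer than $k$ such terms follow each anchor, so $\mathbb E\|v_t-Jz_t\|^2\le10\theta^2$. By (3), the total error is at most $(2+\sqrt{10})\theta$. ∎

### C.2 Proofs of Theorems 5.6 and 5.8(a)

**Convergence.** Smoothness and the inequality $\langle a,h/\|h\|\rangle\ge\|a\|-2\|h-a\|$ give
$$\ell(x_{t+1})\le\ell(x_t)-\frac\theta L\Big(\|\nabla\ell(x_t)\|-2\|h_t-\nabla\ell(x_t)\|-\frac\theta2\Big).$$
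Summing over $t$ and using Lemma C.2,
$$\frac1I\sum_{t<I}\mathbb E\|\nabla\ell(x_t)\|\le\frac L{\theta I}+12\theta+\frac\theta2\le14\theta .$$

**Memory.** The algorithm stores $O(1)$ vectors and counters and performs polynomially many operations. Round stored entries to multiples of $d^{-C}$. Rounding errors enter the estimates above additively, with polynomial amplification. For large $C$, the last bound therefore becomes at most $15\theta=\varepsilon/4$.

All stored entries have polynomially bounded second moments. Capping them at a large enough power of $d$ changes the run with probability $o(1)$. Thus $O(d\log d)$ bits suffice, and Markov's inequality gives success probability at least $3/4-o(1)$.

**Oracle counts.** We have $I=O(T)$. For $k\le\sqrt T$, Option I uses $O(B_0+dT/k)$ gradient calls and $O(T(1+\sigma^2k))$ JVPs. It uses no JVPs when $k=1$. Option II with $k=\lceil\sqrt T\rceil$ uses $O(B_0)$ gradient calls and $O(T+\sigma^2T^{3/2})$ JVPs.

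For a large constant $C'$, use Option I with $k=\lceil C'dT/B\rceil$ if this value is at most $\sqrt T$, and use Option II otherwise. This proves Theorem 5.6.

For Theorem 5.8(a), read the rows of $J$ with $d$ rescaled gradient calls and store them to inverse-polynomial accuracy. Then run the algorithm with $k=1$, computing every anchor from the stored matrix. ∎
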